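\documentclass[12pt, reqno]{amsart}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newtheorem{theorem}{{\sc Theorem}}[section]
\newtheorem{prop}[theorem]{{\sc Proposition}}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{{\sc Remark}}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\dW}{d_{\mathcal W}}
\newcommand{\on}{\operatorname}

\begin{document}

\title[A short proof of a quantitative CLT]{A short proof of the quantitative central limit theorem for linear statistics of Haar unitary matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
D\"obler and Stolz proved that a centered linear statistic of a Haar distributed unitary $n\times n$ matrix is within $\on{O}(n^{-(\kappa-1)/(\kappa+5/2)})$ of its Gaussian limit in Wasserstein distance, provided that the test function is real and has Fourier coefficients $\on{O}(|j|^{-\kappa})$ with $\kappa>1$. We give a short proof, which also improves the exponent to $(\kappa-1)/\kappa$. Apart from Weyl's formula and Stein's lemma in one dimension, it needs one integration by parts and one orthogonal expansion of the Vandermonde determinant.
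\end{abstract}

\maketitle

\section{Introduction}

Let $M_n$ be drawn from Haar measure on the unitary group $\on{U}_n$, and let $L_n$ be the empirical measure of its eigenvalues, a random probability measure on the unit circle $\T$. For a real test function $f$ with $\sigma^2=\sum_j |j||\hat f_j|^2<\infty$, the fluctuation $n(L_n(f)-\E L_n(f))$ converges in law to $\on{N}(0,\sigma^2)$ (see \cite{DE}). If $f$ is a trigonometric polynomial, the convergence is superexponentially fast \cite{J97}. Assuming only that $\hat f_j=\on{O}(|j|^{-\kappa})$ for some $\kappa>1$, D\"obler and Stolz \cite{DS14} bounded the Wasserstein distance to the limit by a multiple of $n^{-(\kappa-1)/(\kappa+5/2)}$.

Their argument rests on a multivariate CLT for the first $d$ traces of powers of $M_n$, with error $\on{O}(d^{7/2}/n)$. That theorem is proven in \cite{DS11} by running Brownian motion on the group to produce exchangeable pairs, following Fulman \cite{Ful}, and estimating the remainders with the moment formulae of Diaconis and Shahshahani \cite{DSh}. Webb \cite{Webb} extended it to circular $\beta$-ensembles. Johansson and Lambert \cite[Thm.\ 1.5]{JL} obtained the error $\on{O}(d^{3/2}/n)$ for normalized traces from the same moment formulae and a multivariate approximation theorem of Lambert, Ledoux and Webb \cite{LLW}. Inserted into the argument of \cite{DS14}, their bound gives the exponent $(\kappa-1)/(\kappa+1/2)$.

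The purpose of this note is to prove the theorem of \cite{DS14}, with the exponent $(\kappa-1)/\kappa$, without multivariate approximation, exchangeable pairs or moment formulae. We write the eigenvalue density as the square of a real Vandermonde determinant $V$. Multiplying $V$ by a linear statistic, and applying to $V$ a suitable first order differential operator, produce sums over the same orthonormal family of determinants. Their coefficients agree up to a factor close to $n$. After an integration by parts, this is the approximate identity that Stein's lemma asks for. The same expansion supplies the only variance bound that we need.

The separate ingredients are known. We truncate the Fourier series as in \cite{DS14}. Integration by parts along the conjugate function is the loop equation method, which goes back to Johansson \cite{J88, J98}. See Lambert \cite[Sec.\ 2]{Lam} for the circle, where the remainder is treated as a quadratic statistic and controlled by rigidity estimates. Integration by parts was combined with Stein's method for ensembles on the line in \cite{LLW} and by Angst, Herry, Malicet and Poly \cite{AHMP}, who suggest that their approach should apply to Haar matrices as well. The expansion of $V$ is the usual rule for one-particle operators acting on a Slater determinant. For multiplication operators it is the expansion of power sums in Schur functions used in \cite{DE}, and the near constancy of the factor mentioned above is the idea behind Tomonaga's treatment of fermions in one dimension \cite{Tom}. Our contribution is to compute the remainder in the loop equation from this expansion, so that no quadratic statistic has to be estimated.

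Like the theorem in \cite{DS14}, our result is stated for the unitary group. Section \ref{setup} contains Stein's lemma and the expansion. The theorem and its proof are in Section \ref{rates}.

\section{Set-up and background}
\label{setup}

Functions on $\T$ are regarded as $2\pi$-periodic functions on $\R$. Integrals and $\on{L}^2$ norms on $[0,2\pi]$ and $[0,2\pi]^n$ refer to Lebesgue measure normalized to mass one. For $u\in\on{L}^1(\T)$ put
$$\hat u_j=\int u(t)e^{-ijt},\qquad \|u\|_{1/2}^2=\sum_{j\in\Z}|j|\,|\hat u_j|^2 .$$
Our test functions will satisfy, for some $\kappa>1$ and $C_\kappa>0$,
\begin{equation}
\label{kappa}
|\hat f_j|\le C_\kappa|j|^{-\kappa}\qquad(j\ne0).
\end{equation}
By partial integration, $f\in\on{C}^k(\T)$ with $k\ge2$ has this property for $\kappa=k$.

The Wasserstein distance $\dW(X,Y)$ between two integrable real random variables, or their laws, is the supremum of $|\E h(X)-\E h(Y)|$ over all $1$-Lipschitz $h:\R\to\R$. In particular, $\dW(X,Y)\le\E|X-Y|$. Let $\zeta$ be standard normal. We use Stein's lemma in the following form.

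\begin{prop}
\label{stein}
For an integrable real random variable $W$ and $s>0$,
$$\dW(W,s\zeta)\le\sup_g\big|\E[s^2g'(W)-Wg(W)]\big|,$$
where $g$ runs over the real functions in $\on{C}^1(\R)$ with $|g|\le2$ and $|g'|\le1/s$.
\end{prop}

\begin{proof}
If $h$ is $1$-Lipschitz, then $\varphi'(t)-t\varphi(t)=h(t)-\E h(\zeta)$ has a $\on{C}^1$ solution with $|\varphi|\le2$ and $|\varphi'|\le1$, see \cite[Lemma 2.4]{CGS}. Apply this to $t\mapsto h(st)/s$ and set $g(w)=\varphi(w/s)$.
\end{proof}

Split $\Z+\frac{n-1}{2}$ into the set $I$ of its $n$ elements of modulus less than $n/2$ and the set $J$ of its elements of modulus greater than $n/2$. The functions $e_m(t)=e^{imt}$, $m\in I\cup J$, form an orthonormal basis of $\on{L}^2[0,2\pi]$. With $c_n=i^{-n(n-1)/2}/\sqrt{n!}$, Vandermonde's identity reads
$$V(x):=c_n\det\big(e_m(x_a)\big)_{m\in I,\ 1\le a\le n}=\frac1{\sqrt{n!}}\prod_{a<b}2\sin\frac{x_b-x_a}{2}.$$
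So $V$ is real. Let $e^{ix_1},\dots,e^{ix_n}$ be the eigenvalues of $M_n$ in random order. Weyl's formula \cite[Thm.\ 3.1]{Mec} says that $(x_1,\dots,x_n)$ has density $V^2$ on $[0,2\pi]^n$.

For $m\in I$ and $l\in J$, let $V_{ml}$ arise from $V$ on replacing the row $e_m$ by $e_l$. Then $V$ and the $V_{ml}$ are orthonormal. Indeed, each is a sum of $n!$ orthonormal exponentials with coefficients $\pm c_n$, and no two of them have the same set of frequencies. From now on, $\sum_{m,l}$ means the sum over $m\in I$ and $l\in J$.

\begin{prop}
\label{expansion}
Let $T$ be multiplication by an $\on{L}^2$ function, or a differential operator whose coefficients are trigonometric polynomials. Suppose that $Te_m=\sum_{l\ne m}t_{ml}e_l$ for $m\in I$. If $T_a$ denotes $T$ acting on the variable $x_a$, then in $\on{L}^2$
$$\sum_{a=1}^nT_aV=\sum_{m,l}t_{ml}V_{ml}.$$
\end{prop}

\begin{proof}
In each term of the Leibniz formula for $V$, the operator $\sum_aT_a$ applies $T$ to one factor at a time. The result is therefore the sum, over $m\in I$, of $V$ with the row $e_m$ replaced by $Te_m$. Expand this row, on which the determinant depends linearly and $\on{L}^2$-continuously. The terms with $l\in I\setminus\{m\}$ have two equal rows and vanish.
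\end{proof}

For real $u\in\on{L}^2(\T)$ write $S(u)=\sum_au(x_a)-n\hat u_0$. Taking for $T$ the multiplication by $u-\hat u_0$, we find
\begin{equation}
\label{SV}
S(u)V=\sum_{m,l}\hat u_{l-m}V_{ml}.
\end{equation}
This function is orthogonal to $V$. Hence $\E S(u)=0$, that is, $S(u)=n(L_n(u)-\E L_n(u))$. Moreover, a shift by $j$ moves at most $|j|$ elements of $I$ into $J$, so that
\begin{equation}
\label{var}
\E S(u)^2=\sum_{m,l}|\hat u_{l-m}|^2\le\|u\|_{1/2}^2 .
\end{equation}

\section{Rates of convergence for linear statistics}
\label{rates}

\begin{theorem}
\label{main}
Suppose that $M_n$ is Haar distributed on $\on{U}_n$ and that the real function $f\in\on{L}^1(\T)$ satisfies \eqref{kappa} with $\kappa>1$. Then $\sigma^2:=\sum_j|j||\hat f_j|^2$ and $A:=\sum_{j\ne0}|\hat f_j|$ are finite, and for every $n\ge1$ the law $\mathcal L_n$ of $n(L_n(f)-\E L_n(f))$ satisfies
$$\dW\big(\mathcal L_n,\on{N}(0,\sigma^2)\big)\le\Big(4\sigma+3A+\frac{2C_\kappa}{\sqrt{\kappa-1}}\Big)\,n^{-\frac{\kappa-1}{\kappa}}.$$
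Thus $\mathcal L_n$ converges weakly to $\on{N}(0,\sigma^2)$. For real $f\in\on{C}^\infty(\T)$ the distance is $\on{O}(n^{-1+\epsilon})$ for each $\epsilon>0$.
\end{theorem}

\begin{remark}
The hypotheses are those of \cite[Thm.\ 3.1]{DS14}, where $\kappa$ is written $k$ in the exponent. Since $\frac{\kappa-1}{\kappa}>\frac{\kappa-1}{\kappa+5/2}$, that theorem follows in full.
\end{remark}

\begin{proof}[Proof of Theorem \ref{main}]
By \eqref{kappa}, $\sigma$ and $A$ are finite and $f\in\on{L}^2(\T)$. For an integer $d\ge1$, consider a partial Fourier sum of $f$ and its conjugate function,
$$p(t)=\sum_{0<|j|\le d}\hat f_je^{ijt},\qquad q(t)=-i\sum_{0<|j|\le d}\on{sgn}(j)\hat f_je^{ijt}.$$
Both are real, and $|q|\le A$. Put $W=S(p)$ and $s=\|p\|_{1/2}\le\sigma$. We claim that
\begin{equation}
\label{poly}
\dW(W,s\zeta)\le(2s+\sqrt2A)\,\frac dn .
\end{equation}
If $s=0$, then $W=0$ and there is nothing to show. So let $s>0$, take $g$ as in Proposition \ref{stein}, and set
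$$U=\sum_{a=1}^n\big(2q(x_a)\partial_a+q'(x_a)\big)V .$$
The function $q(x_a)g(W)V^2$ is $\on{C}^1$ and $2\pi$-periodic in $x_a$, whence
$$0=\sum_a\int\partial_a\big(q(x_a)g(W)V^2\big)=\int g(W)VU+\E\Big[g'(W)\sum_a(qp')(x_a)\Big].$$
By Parseval's identity $\int qp'=-s^2$, so the last sum equals $S(qp')-ns^2$. Rearranging,
\begin{equation}
\label{identity}
n\,\E[s^2g'(W)-Wg(W)]=\int g(W)V\,(U-nWV)+\E[g'(W)S(qp')].
\end{equation}

For the first term on the right, apply Proposition \ref{expansion} to $T=2q\frac{d}{dt}+q'$. Here
$$t_{ml}=i(l+m)\hat q_{l-m}=(l+m)\on{sgn}(l-m)\hat p_{l-m}.$$
If $m\in I$ and $l\in J$, then $2|m|<n<2|l|$. In particular $l+m$ and $l-m$ have the same sign, and $t_{ml}=|l+m|\hat p_{l-m}$. Comparison with \eqref{SV} gives the key formula
\begin{equation}
\label{key}
U-nWV=\sum_{m,l}\big(|l+m|-n\big)\,\hat p_{l-m}V_{ml}.
\end{equation}
From $2|l|-|l-m|\le|l+m|\le2|m|+|l-m|$ we see that $|l+m|$ differs from $n$ by at most $|l-m|$. Only terms with $|l-m|\le d$ are present, so orthonormality and \eqref{var} yield $\|U-nWV\|_2\le ds$. As $\|g(W)V\|_2\le2$, the first term has modulus at most $2ds$.

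For the second term, note that $qp'$ has degree at most $2d$ and that $\|p'\|_2^2\le ds^2$. By \eqref{var},
$$\E S(qp')^2\le\|qp'\|_{1/2}^2\le2d\,\|qp'\|_2^2\le2d^2A^2s^2 .$$
As $|g'|\le1/s$, this term has modulus at most $\sqrt2\,dA$. Proposition \ref{stein} now gives \eqref{poly}.

It remains to pass from $p$ to $f$. The distances $\dW(S(f),W)\le\E|S(f-p)|$ and $\dW(s\zeta,\sigma\zeta)\le\sigma-s$ are both at most $\|f-p\|_{1/2}$, by \eqref{var} and the triangle inequality respectively. Furthermore,
$$\|f-p\|_{1/2}^2\le2C_\kappa^2\sum_{j>d}j^{1-2\kappa}\le\frac{C_\kappa^2}{\kappa-1}\,d^{2-2\kappa}.$$
Altogether,
$$\dW(S(f),\sigma\zeta)\le(2\sigma+\sqrt2A)\,\frac dn+\frac{2C_\kappa}{\sqrt{\kappa-1}}\,d^{1-\kappa},$$
and the choice $d=\lceil n^{1/\kappa}\rceil\le2n^{1/\kappa}$ proves the stated bound. Convergence in $\dW$ implies weak convergence, and a $\on{C}^\infty$ function satisfies \eqref{kappa} for every $\kappa$.
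\end{proof}

\begin{remark}
The proof gives more if the frequencies are not all estimated by $d$. Let $B^2=\sum_{|j|\le d}|j|^3|\hat f_j|^2$. Then \eqref{key} shows that $\|U-nWV\|_2\le B$. The inequality $|j+k|^{1/2}|k|\le\sqrt2\,(|j|^{3/2}+|k|^{3/2})$, together with Young's inequality for the convolution of an $\ell^1$ and an $\ell^2$ sequence, shows that $\|qp'\|_{1/2}\le2\sqrt2AB$. For $s>0$ the right hand side of \eqref{poly} may thus be replaced by $(2+2\sqrt2A/s)B/n$. Now let $f$ be as in Theorem \ref{main}, with $\sigma>0$, and take $d=n$. Then $s\to\sigma$, and the distance is $\on{O}(B/n+n^{1-\kappa})$. By \eqref{kappa}, this gives
$$\dW\big(\mathcal L_n,\on{N}(0,\sigma^2)\big)=\begin{cases}\on{O}(n^{1-\kappa})&\text{if }1<\kappa<2,\\ \on{O}(n^{-1}\sqrt{\log n})&\text{if }\kappa=2,\\ \on{O}(n^{-1})&\text{if }\kappa>2.\end{cases}$$
We do not claim that these rates are optimal.
\end{remark}

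\end{document}
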